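# Radon Transform Inversion from Dithered Rounded Data: the Minimax Exponent for Images with a Visible Edge

Claude

*Autonomous unpublished manuscript*

**Abstract**

Shearlet shrinkage recovers an image that is $C^2$ away from a $C^2$ edge, from Radon data in Gaussian white noise of level $\varepsilon$, with mean square error $\varepsilon^{4/5}$ up to logarithms. This exponent is optimal and corresponds to $n^{-2/5}$ for $n$ line integrals. We determine how far it improves when the errors come from rounding. The lines are drawn uniformly at random and the errors are independent and uniform on a fixed interval, as in subtractive dithering. For images with one nondegenerate star-shaped $C^2$ edge, whose jump is bounded below, the minimax mean square error is $n^{-28/45}$ up to logarithms. The lower bound also holds without the conditions of nondegeneracy and minimal jump. If the smooth pieces are $C^3$ the exponent is $36/55$, and if they are $C^4$ it is $2/3$. The obstruction is a random background of thin ridges, which is itself easy to estimate but hides the edge as Gaussian noise would.

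## 1 Introduction

The Radon transform of a function $f$ on the plane is the collection of its line integrals,
$$Rf(\theta,t)=\int_{x\cdot\omega=t}f,\qquad \omega=(\cos\theta,\sin\theta).$$
Recovering $f$ from inexact values of $Rf$ is the basic problem of computerized tomography. Its statistical theory is mostly developed for Gaussian errors. A digital instrument also commits an error of a different kind, since it rounds each value.

Suppose that a known random offset, uniform over one rounding step, is added before rounding and subtracted afterwards. The resulting error is exactly uniform and independent of the value measured [5]. This leads to the observations
$$Y_i=Rf(X_i)+\xi_i,\qquad i=1,\dots,n,\tag{1}$$
where the $X_i$ are uniformly random lines and the $\xi_i$ are uniform on $[-\sigma/2,\sigma/2]$, all independent. The step $\sigma$ is fixed and known.

We consider images $f=f_0+f_1\chi_B$, where $f_0,f_1$ are $C^s$ for an integer $s\ge2$ and $B$ is star-shaped with a $C^2$ boundary. The radius function of $B$ and the jump across its boundary are bounded below. For this class we prove
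$$c\,(\log n)^{-4}\,n^{-\alpha_s}\le\inf_{\tilde f}\sup_f \mathbb E\|\tilde f-f\|_2^2\le C(\log n)^{5}\,n^{-\alpha_s},\qquad \alpha_s=\min\Big\{\frac45\cdot\frac{2s+3}{2s+5},\ \frac23\Big\}.\tag{2}$$
Thus $\alpha_2=28/45$, $\alpha_3=36/55$, and $\alpha_s=2/3$ for $s\ge4$.

The lower bound passes to every larger class, including the usual class $\mathcal E^2(A)$ of images with edges. We do not prove the upper bound for jumps that may vanish. Our estimator is defined by a search over a finite set, and we make no claim about its computational cost.

### 1.1 Background and Motivation

Candès and Donoho [1] extended the wavelet–vaguelette decomposition [3] to curvelets. They showed that, in white noise of level $\varepsilon$, the minimax mean square error on $\mathcal E^2(A)$ is $\varepsilon^{4/5}$ up to logarithms. Colonna, Easley, Guo and Labate [2] attained this rate with shearlets. Convex edges in the same noise model are treated in [4]. The authors of [2] point out that real data have limited accuracy on a discrete set and that white noise is an idealization. Matching variances in (1) gives $\varepsilon\asymp n^{-1/2}$, hence the benchmark $n^{-2/5}$.

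Errors whose density has a jump are known to permit faster rates. In finite dimensions, reconstructions consistent with dithered measurements have mean square error $n^{-2}$ in place of $n^{-1}$ [10,11]. For direct nonparametric observations, see [6–8]. Closest to our method is the work of Reiß and Selk [12], who estimate linear functionals of a Hölder boundary without bias by correcting an envelope with a count of observations. We are not aware of earlier minimax results for images with edges in model (1).

The exponent in (2) is not the worse of two exponents, one for the edge and one for the smooth pieces. On a $C^4$ background the edge costs $n^{-2/3}$. A $C^2$ background is itself recovered with squared error at most $n^{-6/7}$, up to logarithms. Together they cost $n^{-28/45}$, which exceeds both.

The reason is that the extra information in (1) lies in the sharp endpoints of the error distribution. We construct a random $C^2$ background whose Radon transform fluctuates by about $n^{-5/9}$, almost independently on cells of side $n^{-2/9}$. This blurs the endpoints. A displacement of the edge is then no easier to detect than in white noise of level $\varepsilon=n^{-7/9}$, and $\varepsilon^{4/5}=n^{-28/45}$.

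For the upper bound, unbiased counting in the manner of [12] uses a band that contains $Rf$ everywhere. For $s=2$ our band has width about $n^{-1/2}$ and yields only $n^{-3/5}$. We therefore pass to narrower bands, which $Rf$ leaves on a small set of lines. The resulting bias is a soft-thresholded residual. Its second derivative has small total mass, so it has little effect on the oscillating coefficients that locate the edge.

### 1.2 Paper Organization

Section 2 defines the images and two families of test functions. Section 3 shows how the corresponding coefficients determine the edge. Section 4 proves both inequalities in (2). Three probabilistic statements used there are proved in the Appendix.

## 2 Images and Test Functions

Let $Q=[-\frac12,\frac12]^2$ and $Z=[0,2\pi)\times[-1,1]$, with $\theta$ taken modulo $2\pi$. We write $\langle\cdot,\cdot\rangle$ and $[\cdot,\cdot]$ for the inner products of $L^2(\mathbb R^2)$ and $L^2(Z)$. For $f$ supported in $Q$,
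$$[Rf,U]=\langle f,R^*U\rangle,\qquad R^*U(x)=\int_0^{2\pi}U(\theta,x\cdot\omega)\,d\theta.$$

### 2.1 The Image Class

Fix an integer $s\ge2$ and constants $A>0$, $a>0$ and $\rho_0\in[\frac13,1)$. The class $\mathcal E=\mathcal E^{2,s}(A,a)$ consists of the functions $f=f_0+f_1\chi_B$ such that:

- $f_0,f_1\in C^s$ are supported in $Q$, and $\|f_j\|_{C^s}=\sum_{|\alpha|\le s}\|\partial^\alpha f_j\|_\infty\le1$;
- $B\subset Q$ is a translate of $\{x:|x|\le\rho(\arg x)\}$, where $\rho$ is periodic and $C^2$, $|\rho''|\le A$ and $a\le\rho\le\rho_0$;
- $|f_1|\ge a$ on the edge $\Gamma=\partial B$.

Up to a translation, $\mathcal E$ is contained in the class $\mathcal E^2(A)$ of [2]. We assume $a\le a_0$, where $a_0=a_0(s)\le\frac14$ is so small that some admissible $f_1$ equals $a_0$ on $\{|x|\le\frac13\}$. The positive constants $c,C$ depend only on $s,A,a,\sigma$.

We use the following elementary properties of these edges. The length and curvature of $\Gamma$ are at most $C$, and arc distance is comparable to Euclidean distance. Discs of radius $c$ touch $\Gamma$ from both sides at every point. In a square of side $c$ around each point of $\Gamma$, in tangent and normal coordinates, $B$ is the region below a graph with bounded second derivative. If two edges have small Hausdorff distance $d$, their tangents at points within $d$ of each other differ by $O(\sqrt d)$.

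Let $\Gamma_d$ be the closed $d$-neighborhood of $\Gamma$. It meets a disc of radius $\lambda$ in area at most $C\lambda\min(d,\lambda)$. Hence
$$\sup_x\int_{\Gamma_d}\frac{dy}{|x-y|}\le Cd\log(2/d),\qquad 0<d\le1.\tag{3}$$

**Lemma 2.1** *There is a constant $\delta>0$ such that, for every edge $\Gamma$ and $z_0\in\Gamma$, some line $(\theta_0,t_0)$ through $z_0$ has the following properties. Put*
$$\Omega_j=\{|\theta-\theta_0|\le j\delta^2,\ |t-t_0|\le j\delta^2\}.$$

1. *Wherever a line in $\Omega_4$ meets $\Gamma$, the unit tangent $\tau$ satisfies $|\tau\cdot\omega|\ge\delta$.*
2. *$R\chi_{\Gamma_d}\le Cd$ on $\Omega_3$ for $d\le c$.*
3. *If the edge of $g\in\mathcal E$ is within Hausdorff distance $c$ of $\Gamma$, then $Rg$ is $C^2$ in $t$ on $\Omega_3$ and $|\partial_t^2Rg|\le C$ there.*

**Proof.** Take points $z_j\in\Gamma$ at arc distance $|j|\delta$ from $z_0$, on both sides, with unit tangents $\tau_j$. Call $\theta$ bad if, for some $j$,
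$$|\omega\cdot\tau_j|\le C_1\delta\quad\text{and}\quad|\omega\cdot(z_j-z_0)|\le C_1\delta^2.$$
The index $j$ contributes a set of measure at most $C\delta/(1+|j|)$. The bad directions thus have measure $O(\delta\log(1/\delta))$, and for every sufficiently small $\delta$ there is a direction $\theta_0$ that is not bad. If (1) failed at some point, Taylor's formula at the nearest $z_j$ would make $\theta_0$ bad, provided $C_1$ is a large constant independent of $\delta$.

Let $(\theta,t)\in\Omega_3$ and $d\le\delta^2$. By (1), the part of $\Gamma$ in $\{|x\cdot\omega-t|\le d\}$ consists of arcs of length at most $2d/\delta$. Between consecutive arcs $\tau\cdot\omega$ vanishes, so there are at most $C/\delta$ arcs. This gives (2).

In (3), the lines of $\Omega_3$ cross the edge of $g$ with $|\tau\cdot\omega|\ge\delta/2$. The crossing points are boundedly many, and by the implicit function theorem they are $C^2$ functions of $t$ with bounded derivatives. Integrating the smooth pieces between them gives (3). $\square$

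### 2.2 Test Functions

Let $\kappa(y)$ be the multiple of $\exp(-1/(1-y^2))\chi_{(-1,1)}(y)$ with integral one. Put $k(y)=2\kappa(2y)-\kappa(y)$, and write $\kappa_H=H^{-1}\kappa(\cdot/H)$ and $k_H=\kappa_{H/2}-\kappa_H$. Since $k$ is even with integral zero, $k=k_0''$ for a smooth $k_0$ supported in $[-1,1]$.

The *isotropic* test functions are $K_{x,H}(y)=\kappa(|y-x|/H)$. Filtered backprojection gives
$$K_{x,H}=R^*U^\circ_{x,H},\qquad U^\circ_{x,H}(\theta,t)=u_0\Big(\frac{t-x\cdot\omega}H\Big).\tag{4}$$
Here $\hat u_0(\lambda)$ is a constant times $|\lambda|\hat K_{0,1}(\lambda,0)$. Therefore $u_0$ is Lipschitz and $|u_0(t)|\le C(1+|t|)^{-2}$.

Fix a smooth $V$ of integral one, supported in $[-\delta^2/4,\delta^2/4]$. The family $\mathcal U_H$ of *directional* test functions consists of
$$U(\theta,t)=V(\theta-\theta_0)\,k\Big(\frac{t-z\cdot\omega}{H\,\tau\cdot\omega}\Big),\tag{5}$$
where $z\in Q$, $1\le|\tau|\le2$, and $|\tau\cdot\omega|\ge\delta$ for $|\theta-\theta_0|\le\delta^2/4$. They satisfy $\|U\|_\infty\le C$ and $\|U\|_2^2\le CH$.

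**Lemma 2.2** *For $U$ as in (5), the function $\psi=R^*U$ satisfies $\psi(z+\lambda\tau)=k(\lambda/H)$ and*
$$|\psi(x)|+H|\nabla\psi(x)|\le C(1+|x-z|/H)^{-3}.\tag{6}$$

**Proof.** The identity follows from (5). Write $x-z=H(y_1\tau+y_2\tau^\perp)$ and substitute $\mu=\tau^\perp\cdot\omega/\tau\cdot\omega$. Then
$$\psi(x)=\int\tilde V(\mu)\,k(y_1+\mu y_2)\,d\mu,$$
where $\tilde V$ is uniformly smooth and supported in $|\mu|\le C$. The integral is bounded and vanishes unless $|y_1|\le1+C|y_2|$. Two integrations by parts, using $k=k_0''$, bound it by $C|y_2|^{-3}$. The same argument applies to its derivatives. $\square$

## 3 Recovery of the Edge via Local Coefficients

In this section $f=f_0+f_1\chi_B$ and $g=g_0+g_1\chi_{B'}$ belong to $\mathcal E$ and have edges $\Gamma,\Gamma'$. We put $F=f-g$.

### 3.1 Isotropic Coefficients

**Theorem 3.1** *Let $0<\varepsilon\le c$, $v=\varepsilon^{4/5}$ and $r=\varepsilon^{2/(2s+3)}$. Suppose that*
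$$|\langle F,K_{x,H}\rangle|\le\varepsilon H^{1/2}\quad\text{for all }x\text{ and }\varepsilon^{2/5}\le H\le1.\tag{7}$$
*Then:*

1. *The Hausdorff distance between $\Gamma$ and $\Gamma'$ is at most $Cv$, and $B\triangle B'\subset\Gamma_{Cv}$.*
2. *$|F-g_1(\chi_B-\chi_{B'})|\le Cr^s$ everywhere.*
3. *There is a function $\Phi$, supported in $Q$ and with $\|\Phi\|_{C^s}\le C$, such that*
$$|F-\Phi|\le E_{f,\varepsilon}:=C\big(\chi_{\Gamma_{Cv}}+r^s\chi_{\Gamma_r}\big).$$

Notice that $E_{f,\varepsilon}$ does not depend on $g$, and that $r^{s+1}\le v$.

**Proof.** Put $l=\varepsilon^{2/5}$ and $M_HF(x)=\langle F,K_{x,H}\rangle/\int K_{x,H}$. By (7), $|M_lF|\le Cl$ and $|M_rF|\le Cr^s$.

Suppose that $z\in\Gamma$, with unit normal $\nu$, is farther than $3l$ from $\Gamma'$. The two averages $M_lF(z\pm2l\nu)$ then differ in modulus by $|f_1(z)|+O(l)$, which is impossible for small $\varepsilon$. By symmetry, the edges have Hausdorff distance at most $3l$.

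The complement of $\Gamma_{3l}$ has two components, and neither meets $\Gamma'$. The unbounded one lies outside $B'$. The bounded one contains the center of the star $B'$, since this center is at distance at least $a$ from $\Gamma'$. Hence $B\triangle B'\subset\Gamma_{3l}$.

We now prove (2). With $\phi_j=f_j-g_j$,
$$F-g_1(\chi_B-\chi_{B'})=\phi_0+\phi_1\chi_B.$$
Let $x$ be within $r$ of $B$. Since $r>3l$, there is a disc of radius $2r$ in $B\cap B'$ whose center is within $4r$ of $x$. On this disc $F=\phi_0+\phi_1$. Its Taylor polynomial $P$ of degree $s-1$ at the center therefore satisfies $|M_rP|\le Cr^s$ on the concentric disc of radius $r$.

The operator $M_1$ is a bijection on polynomials of degree less than $s$. Rescaling and equivalence of norms give
$$|\partial^\alpha(\phi_0+\phi_1)(x)|\le Cr^{s-|\alpha|},\qquad|\alpha|\le s.$$
The same argument gives these bounds for $\phi_0$ within $r$ of the complement of $B$. This proves (2), and it shows that $|\partial^\alpha\phi_1|\le Cr^{s-|\alpha|}$ on $\Gamma_r$.

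For (1), let $z'\in\Gamma'$ maximize the distance to $\Gamma$. Call this distance $d$, assume $d>0$, and let $z\in\Gamma$ be the nearest point. The tangents at $z$ and $z'$ are parallel. Within distance $8l$ of $z$, the edges are thus within $Cl^2$ of two parallel lines at distance $d\le3l$, and $B,B'$ lie on the same side of their edges.

If $d$ exceeds a large multiple of $l^2$, then $g_1(\chi_B-\chi_{B'})$ has constant sign in this disc and modulus at least $a/2$ on a strip of width $d/2$. Testing against $K_{z,8l}$ and using (7) and (2), we get
$$c\,dl\le C(l^3+r^sl^2)\le Cl^3.$$
Thus $d\le Cv$. Exchanging $f$ and $g$ bounds the Hausdorff distance, and the inclusion follows as above.

Finally, $\Phi=\phi_0+\phi_1M_r\chi_B$ satisfies (3), by the Leibniz rule and the bounds for $\phi_1$ on $\Gamma_r$. $\square$

### 3.2 Directional Coefficients

Assume (7). Fix $z_0\in\Gamma$, and take $\theta_0$ and $\Omega_j$ from Lemma 2.1. In a square of fixed size around $z_0$, the sets $B,B'$ lie below graphs $\gamma_f,\gamma_g$ over the tangent at $z_0$. Their difference $W=\gamma_f-\gamma_g$ satisfies $|W|\le Cv$ and $|W''|\le C$.

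Let $I=[-\delta^2/8,\delta^2/8]$; we take $\delta$ small compared with the side of the square. For $y\in I$, let $z(y)\in\Gamma$ have coordinates $(y,\gamma_f(y))$. Let $U_{y,H}$ be the function (5) with $z=z(y)$ and $\tau=dz/dy$. For $H\le c$ it is supported in $\Omega_1$, and it belongs to $\mathcal U_H$ by Lemma 2.1(1).

**Theorem 3.2** *Let $H_1\le H_0\le c$ be powers of $2$ with $H_0\ge\varepsilon^{2/5}$, and put $\varrho_H=r^sH+vH\log(1/H)+v^2/H$. Then*
$$\int_I|W|\le C\Big(H_1^2+\varepsilon H_0^{-1/2}+\sum_{H}\Big(\varrho_H+\frac1H\int_I\big|[RF,U_{y,H}]\big|\,dy\Big)\Big),$$
*where the sum is over the powers of $2$ in $[H_1,H_0]$.*

**Proof.** Let $z=z(y)$ and $\psi=R^*U_{y,H}$. We claim that
$$\langle F,\psi\rangle=H\,g_1(z)\,(k_H*W)(y)+O(H\varrho_H).\tag{8}$$
By (6) and Theorem 3.1(2), replacing $F$ by $g_1(\chi_B-\chi_{B'})$ costs $O(r^sH^2)$. The part of $B\triangle B'$ outside the square contributes $O(vH^3)$.

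Inside the square, a point $x\in B\triangle B'$ with first coordinate $y+\lambda$ is at vertical distance $O(\lambda^2+v)$ from $z+\lambda\tau$. By Lemma 2.2,
$$|g_1(x)\psi(x)-g_1(z)k(\lambda/H)|\le C\Big(|\lambda|+\frac{\lambda^2+v}H\Big)\Big(1+\frac{|\lambda|}H\Big)^{-3}.$$
Integration over a layer of thickness $O(v)$ and bounded length proves (8).

The same proof applies to $\psi=K_{z,H_0|\tau|}$, with $\kappa$ in place of $k$. Since $|g_1(z)|\ge a/2$, (7) gives
$$|\kappa_{H_0}*W|\le C(\varepsilon H_0^{-1/2}+\varrho_{H_0})\quad\text{on }I.$$
It remains to use
$$W=\kappa_{H_0}*W+\sum_Hk_H*W+(W-\kappa_{H_1/2}*W).$$
The last term is $O(H_1^2)$ because $\kappa$ is even and $W''$ is bounded. $\square$

The next lemma controls the bias of the narrow bands. It is a localized form of the fact that truncation preserves the class of functions whose second derivative is a measure [13]. Let $S_T(u)=\operatorname{sgn}(u)(|u|-T)_+$ denote soft thresholding.

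**Lemma 3.3** *Let $u$ be $C^2$ in $t$ on $\Omega_2$, with $|u|+|\partial_t^2u|\le C$. For $T>0$ and $H\le c$,*
$$\int_I\big|[S_T(u),U_{y,H}]\big|\,dy\le CH^3\,T^{-2}\,\|u\|^2_{L^2(\Omega_2)}.$$

**Proof.** Fix $\theta$ and let primes on $u$ denote derivatives in $t$. For smooth convex $\Theta$ we have $(\Theta\circ u)''\ge\Theta'(u)u''$. Letting $\Theta$ approach $(\cdot-T)_+$ shows that
$$\mu=((u-T)_+)''-u''\chi_{\{u>T\}}$$
is a positive measure. Take a smooth cutoff $\chi\ge0$ that equals one on $|t-t_0|\le\delta^2$ and is supported in $|t-t_0|<2\delta^2$. Then
$$\int\chi\,d\mu=\int\chi''\,(u-T)_+-\int_{\{u>T\}}\chi\,u''\le C\,m(\theta),$$
where $m(\theta)$ is the measure of $\{t:(\theta,t)\in\Omega_2,\ |u|>T\}$. The same holds for $-u$. Hence $(S_Tu)''$ has total variation at most $Cm(\theta)$ on $|t-t_0|\le\delta^2$.

Integrate by parts twice, using $k=k_0''$. This bounds $|\int S_T(u)\,U_{y,H}\,dt|$ by $CH^2$ times the variation of $(S_Tu)''$ on $|t-z(y)\cdot\omega|\le2H$. Since $|\tau\cdot\omega|\ge\delta$, each $t$ belongs to this interval for a set of $y\in I$ of measure at most $CH$.

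The left side of the claim is therefore at most $CH^3\int m(\theta)\,d\theta$. Chebyshev's inequality completes the proof. $\square$

## 4 Inversion of Rounded Radon Data

We return to model (1), with $X_i$ uniform on $Z$. Division by $\sigma$ changes only the bounds on the smooth pieces and on the jump, which enter our arguments through constants. We therefore take $\sigma=1$. Throughout, $n$ is sufficiently large, and
$$L=\log n,\qquad b=n^{-(2s+1)/(2s+5)}.$$

We shall use the following consequence of the uniform error law. If two regression functions differ by $\Delta$, the laws of the data satisfy
$$d_{TV}\le Cn\|\Delta\|_{L^1(Z)}.\tag{9}$$

### 4.1 Clipped Coefficients and Consistency

Put $J=\lceil L\rceil$. Split the sample into blocks numbered $0,\dots,J+1$, each of size $m=\lfloor n/(J+2)\rfloor$.

For functions $p\le q$ on $Z$, let $\operatorname{clip}(G)=\max\{p,\min\{G,q\}\}$. Given a block, define
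$$\mathcal L(U)=[q,U]-\frac{4\pi}m\sum_iU(X_i)\Big(\big\lceil q(X_i)-Y_i-\tfrac12\big\rceil_+-\big\lceil p(X_i)-Y_i-\tfrac12\big\rceil_+\Big).\tag{10}$$
This is a sample-splitting version of the counting correction in [12]. Its variance is controlled by the width of the band $[p,q]$. The next two lemmas are proved in the Appendix.

**Lemma 4.1** *Let $p\le q$ be bounded by $C$ and independent of the block. With probability at least $1-n^{-2}$,*
$$\big|\mathcal L(U)-[\operatorname{clip}(Rf),U]\big|\le C\Big(L\sqrt{[q-p,U^2]/n}+L^2/n\Big)$$
*simultaneously for all $U=U^\circ_{x,H}$ with $|x|\le2$ and all $U\in\mathcal U_H$, where $1/n\le H\le1$.*

Call $g$ *consistent* if $|Y_i-Rg(X_i)|\le\frac12$ throughout block $0$. Divide $Z$ into congruent rectangular cells $S$ with sides comparable to $h$. For a function $e$, let $\bar e$ be its average on each cell. Let $\operatorname{osc}_S\Psi$ be the uniform distance on $S$ from $\Psi$ to the polynomials of degree at most $s$. The following is a variant of the local polynomial arguments used for one-sided errors [6].

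**Lemma 4.2** *Fix $f\in\mathcal E$, a nonrandom integrable $e\ge0$, and $n^{-1/4}\le h\le1$. With probability at least $1-n^{-2}$, every consistent $g$ and every bounded $\Psi$ with $|Rf-Rg-\Psi|\le e$ satisfy, on each cell $S$,*
$$|Rf-Rg|\le C\Big(e+\bar e+\operatorname{osc}_S\Psi+\frac{L^2}{nh^2}\Big).$$

We apply this with $\Psi=R\Phi$, where $\Phi$ comes from Theorem 3.1. In that case
$$\max_S\operatorname{osc}_S\Psi\le Ch^s,\qquad\sum_Sh^2(\operatorname{osc}_S\Psi)^2\le Ch^{2s+1}.\tag{11}$$
The first bound holds because $\|R\Phi\|_{C^s}\le C$. For the second, $R$ maps $H^s$ functions supported in $Q$ boundedly into $H^{s+1/2}(S^1\times\mathbb R)$, with smoothness in both variables [9, Section II.5]. The Sobolev and Poincaré inequalities give
$$(\operatorname{osc}_S\Psi)^2\le Ch^{2s-1}\iint_{S\times S}\frac{|D^s\Psi(x)-D^s\Psi(x')|^2}{|x-x'|^3}\,dx\,dx',$$
and summation over $S$ proves the claim.

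### 4.2 Estimation Rate

**Theorem 4.3** *In model (1), for every integer $s\ge2$, there is an estimator $\tilde f$ such that*
$$\sup_{f\in\mathcal E^{2,s}(A,a)}\mathbb E\|\tilde f-f\|_2^2\le C(\log n)^5\,n^{-\alpha_s}.$$

**Proof.** The class $\mathcal E$ is uniformly bounded and totally bounded in $L^1$. By (9), we may assume that $f$ belongs to a fixed finite subset of $\mathcal E$ that is $n^{-3}$-dense in $L^1$. All candidates below come from this subset. If a set of candidates is empty, the estimator is zero.

We invoke Lemmas 4.1 and 4.2 a total of $O(L)$ times and work on the event where all their conclusions hold. Its complement contributes $O(L/n^2)$ to the risk.

**(I) Bands that contain $Rf$.** Define
$$\beta=\max\{n^{-s/(s+2)},n^{-2/3}\},\qquad\beta_0=1,\qquad\beta_j=\max\{\beta,(\beta_{j-1}/n)^{2/5}\},$$
and $\varepsilon_j=L^4(\beta_{j-1}/n)^{1/2}$ for $j\geq1$.

Let $\mathcal V_0$ be the set of consistent candidates. For $0\le j<J$, form (10) from block $j+1$, with $p=\min_{g\in\mathcal V_j}Rg$ and $q=\max_{g\in\mathcal V_j}Rg$. Let $\mathcal V_{j+1}$ consist of those $g\in\mathcal V_j$ for which
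$$\big|\mathcal L(U^\circ_{x,H})-\langle g,K_{x,H}\rangle\big|\le\tfrac12\varepsilon_{j+1}H^{1/2}\quad\text{whenever }|x|\le2,\ \varepsilon_{j+1}^{2/5}\le H\le1.\tag{12}$$

Clearly $f\in\mathcal V_0$. Suppose that $f\in\mathcal V_j$. We first show that
$$[q-p,(U^\circ_{x,H})^2]\le CL^{21/5}\beta_jH.\tag{13}$$
For $j=0$ this holds because $q-p$ is bounded.

For $j\ge1$, each $g\in\mathcal V_j$ satisfies (7) with $\varepsilon=\varepsilon_j$, since the coefficients with $|x|>2$ vanish. Apply Lemma 4.2 with $e=RE_{f,\varepsilon_j}$ and $h=n^{-1/(s+2)}$. Theorem 3.1(3) and (11) give
$$q-p\le C(e+\bar e+L^2\beta).$$
Let $\Sigma_\lambda=\{(\theta,t):|t-x\cdot\omega|\le\lambda\}$. By Fubini's theorem and (3),
$$\int_{\Sigma_\lambda}e\le C\lambda\int\frac{E_{f,\varepsilon_j}(y)}{|x-y|}\,dy\le C\lambda L\varepsilon_j^{4/5}\le C\lambda L^{21/5}\beta_j.$$
The same bound holds for $\bar e$. Indeed, $\int_{\Sigma_\lambda}\bar e$ is at most $\int_{\Sigma_{C\lambda}}e$ when $\lambda\ge h$, and at most $C(\lambda/h)\int_{\Sigma_{Ch}}e$ when $\lambda<h$. Summing over $\lambda=H,2H,4H,\dots$ with the decay of $u_0$ proves (13).

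Since $f\in\mathcal V_j$, clipping leaves $Rf$ unchanged. By Lemma 4.1, the left side of (12) for $g=f$ is at most
$$CL^{31/10}(\beta_jH/n)^{1/2}+CL^2/n.$$
Both terms are $o(\varepsilon_{j+1}H^{1/2})$. For the second, use $\varepsilon_{j+1}H^{1/2}\ge\varepsilon_{j+1}^{6/5}\ge L^{24/5}/n$. Hence $f\in\mathcal V_{j+1}$.

The recursion gives $\beta_j=\max\{\beta,n^{-\frac23(1-(2/5)^j)}\}$, so
$$\varepsilon:=\varepsilon_J\asymp L^4(\beta/n)^{1/2}.$$
Let $v,r$ correspond to this $\varepsilon$. By Theorem 3.1, every $g\in\mathcal V_J$ satisfies
$$\|f-g\|_2^2\le C\big(r^{2s}+|B\triangle B'|\big),\qquad|B\triangle B'|\le Cv.\tag{14}$$
Here $r^{2s}\le CL^5n^{-6/7}$. For $s\ge4$ we have $v\le CL^4n^{-2/3}$, so any element of $\mathcal V_J$ is a suitable estimator.

**(II) Narrow bands.** Let $s\in\{2,3\}$ and put $\ell=(b/n)^{1/5}$, so that $\ell^2=n^{-\alpha_s}$. Choose powers of two $H_1\asymp\ell$ and $H_0\asymp\ell\beta/b$. Up to logarithms, the relevant quantities are the following powers of $1/n$.

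| | $\beta$ | $b$ | $\ell$ | $H_0$ | $v$ | $r^s$ |
|---|---|---|---|---|---|---|
| $s=2$ | $1/2$ | $5/9$ | $14/45$ | $23/90$ | $3/5$ | $3/7$ |
| $s=3$ | $3/5$ | $7/11$ | $18/55$ | $16/55$ | $16/25$ | $8/15$ |

In both cases, for $H_1\le H\le H_0$,
$$v\le b,\qquad H_0\ge\varepsilon^{2/5},\qquad\varrho_H\le\ell^2,\qquad\varepsilon H_0^{-1/2}\le CL^4\ell^2,\qquad n\ell^3\to\infty.\tag{15}$$

Choose $\hat f\in\mathcal V_J$. For each power of two $H\in[H_1,H_0]$, form (10) from the last block with
$$p=R\hat f-T_H,\qquad q=R\hat f+T_H,\qquad T_H=bH/\ell.$$
Denote the statistic and the clipping by $\mathcal L_H$ and $\operatorname{clip}_H$. The estimator $\tilde f$ is any $g\in\mathcal V_J$ such that
$$\big|\mathcal L_H(U)-[\operatorname{clip}_H(Rg),U]\big|\le L^2\ell^2H\quad\text{for all these }H\text{ and all }U\in\mathcal U_H.\tag{16}$$
Since $T_HH/n=\ell^4H^2$, Lemma 4.1 and (15) show that $f$ satisfies (16).

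Fix $z_0\in\Gamma$ and use the notation of Section 3.2. Apply Lemma 4.2 with $e=RE_{f,\varepsilon}$ and $h=n^{-2/(2s+5)}$, for which $h^{s+1/2}=(nh^2)^{-1}=b$. By Lemma 2.1(2), $e+\bar e\le Cv\le Cb$ on $\Omega_2$. The second bound in (11) now gives
$$\|Rf-Rg\|_{L^2(\Omega_2)}\le CL^2b\quad\text{for all }g\in\mathcal V_J.$$

Thus the residuals $u_1=Rf-R\hat f$ and $u_2=R\tilde f-R\hat f$ have norm at most $CL^2b$ on $\Omega_2$. They satisfy the hypotheses of Lemma 3.3 by Lemma 2.1(3). For $F=f-\tilde f$ we have the identity
$$RF=\operatorname{clip}_H(Rf)-\operatorname{clip}_H(R\tilde f)+S_{T_H}(u_1)-S_{T_H}(u_2).$$
Consequently, (16) and Lemma 3.3 give
$$\frac1H\int_I\big|[RF,U_{y,H}]\big|\,dy\le CL^2\ell^2+CH^2\,\frac{L^4b^2}{T_H^2}\le CL^4\ell^2.$$

There are $O(L)$ scales, so Theorem 3.2 and (15) yield $\int_I|W|\le CL^5\ell^2$. A bounded number of choices of $z_0$ covers $B\triangle B'$, and (14) completes the proof. $\square$

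### 4.3 Lower Bound

For a random background $f_0$ and a fixed function $G$ on lines, let $\mathbb P_G$ be the law of the observations
$$\big(X_i,\ Rf_0(X_i)+G(X_i)+\xi_i\big),\qquad i=1,\dots,n,$$
averaged over $f_0$. The next theorem, proved in the Appendix, shows that a suitable background replaces the $L^1$ norm in (9) by an $L^2$ norm, as white noise of level $(b/n)^{1/2}$ would.

**Theorem 4.4** *There is a random smooth function $f_0$, supported in $Q$, such that $\|f_0\|_{C^s}\to0$ in probability and*
$$d_{TV}(\mathbb P_G,\mathbb P_{G+\Delta})\le CL^{9/2}(n/b)^{1/2}\|\Delta\|_{L^2(Z)}+C/n$$
*for all $G$ and all functions $\Delta$ on lines that satisfy $|\Delta|\le\frac12$ and vanish for $|t|>\frac13$.*

We combine this background with the hypercube of perturbed discs used in [1].

**Theorem 4.5** *In model (1), for every integer $s\ge2$, every estimator $\tilde f$ satisfies*
$$\sup_{f\in\mathcal E^{2,s}(A,a)}\mathbb E\|\tilde f-f\|_2^2\ge c\max\Big\{(\log n)^{-4}\,n^{-\frac{4(2s+3)}{5(2s+5)}},\ n^{-2/3}\Big\}.$$
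*In particular, the minimax risk on $\mathcal E^2(A)$ is at least $c(\log n)^{-4}n^{-28/45}$.*

**Proof.** Let $N$ be a large integer and $\ell=2\pi/N$. For $\iota\in\{0,1\}^N$, let $B_\iota$ have the periodic radius function
$$\rho_\iota(\vartheta)=\tfrac14+c_0\ell^2\sum_{j\in\mathbb Z}\iota_{j\bmod N}\,\kappa\big(2(\vartheta/\ell-j)\big),$$
where $c_0$ is so small that $|\rho_\iota''|\le A$. Take $\iota$ uniformly at random and $f_0$ independently as in Theorem 4.4, and put $f=f_0+a_0\chi_{B_\iota}$. The event $\mathcal G=\{\|f_0\|_{C^s}\le a_0/4\}$ has probability tending to one, and on it $f\in\mathcal E$.

Changing $\iota_j$ adds or removes a set $D_j$. These sets are disjoint, have area comparable to $\ell^3$, and lie in rectangles of size $C\ell\times C\ell^2$. For $\Delta=a_0R\chi_{D_j}$, it follows that
$$\|\Delta\|_1\le C\ell^3,\qquad\|\Delta\|_2^2=2a_0^2\iint_{D_j\times D_j}\frac{dx\,dy}{|x-y|}\le C\ell^5\log(1/\ell).\tag{17}$$
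Choose $\ell$ comparable to a sufficiently small multiple of
$$\max\{L^{-2}(b/n)^{1/5},\ n^{-1/3}\}.$$
By Theorem 4.4 or by (9), neighboring vertices then give laws at total variation distance at most $\frac12$. Every rule for guessing $\iota_j$ therefore errs with probability at least $\frac14$.

Guess $\iota_j=1$ when the average of $\tilde f$ over $D_j$ exceeds $a_0/2$. On $\mathcal G$, an error forces $\int_{D_j}|\tilde f-f|^2\ge(a_0/4)^2|D_j|$. Hence
$$\sup_{f\in\mathcal E}\mathbb E\|\tilde f-f\|_2^2\ge cN\ell^3\big(\tfrac14-\mathbb P(\mathcal G^c)\big)\ge c\ell^2.\qquad\square$$

Theorems 4.3 and 4.5 give (2).

With Gaussian errors and $f_0=0$, (17) bounds the Kullback–Leibler divergence between neighboring vertices by $Cn\ell^5\log(1/\ell)$. The same argument then gives the lower bound $c(n\log n)^{-2/5}$ of [1] on $\mathcal E^{2,s}(A,a)$, for every $s$. The faster rates in (2) are thus due to the error distribution and not to our restriction of the class.

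## 5 Appendix. Proofs from Section 4

**Proof of Lemma 4.1.** If $\upsilon$ is uniform on $(0,1)$, then $\mathbb E\lceil x-\upsilon\rceil_+=x_+$ for every real $x$. Take $\upsilon=\xi_i+\frac12$. Given $X_i$, the difference of ceilings in (10) has mean
$$(q-Rf)_+-(p-Rf)_+=q-\operatorname{clip}(Rf)\le q-p.$$
Since $|Z|=4\pi$, we obtain $\mathbb E\,\mathcal L(U)=[\operatorname{clip}(Rf),U]$.

The difference of ceilings lies in $[0,C]$, so its conditional second moment is at most $C(q-p)$. Also $\|U\|_\infty\le C$ and $m\asymp n/L$. Bernstein's inequality gives the stated bound for one $U$, with failure probability any prescribed power of $1/n$.

The test functions depend on boundedly many bounded parameters, with Lipschitz constant $O(n^2)$ in the supremum norm. They therefore have a $1/n$-net of size $n^C$. A union bound over this net proves the lemma, since passing to the net changes both sides by $O(1/n)$. $\square$

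**Proof of Lemma 4.2.** Divide each cell into $M^2$ congruent subcells. By Markov's inequality for polynomials, $M=M(s)$ can be chosen so that every polynomial $P$ of degree at most $s$ has constant sign and modulus at least $\frac12\sup_S|P|$ on some subcell of $S$.

On at least half of each subcell, $e\le2M^2\bar e$. Put $\lambda=CL^2/(nh^2)$, which is less than one. With probability at least $1-n^{-2}$, this part of every subcell contains a point $X_i$ of block $0$ with $\xi_i\ge\frac12-\lambda$, and another with $\xi_i\le-\frac12+\lambda$. Indeed, each of these $O(h^{-2})$ requirements fails with probability at most $\exp(-cmh^2\lambda)\le n^{-4}$.

Consistency means $|(Rf-Rg)(X_i)+\xi_i|\le\frac12$. Thus $Rf-Rg\le\lambda$ at the first point and $Rf-Rg\ge-\lambda$ at the second.

Let $P$ be a best approximation to $\Psi$ on $S$. Evaluating at the appropriate point of the subcell where $P$ is large gives
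$$\tfrac12\sup_S|P|\le\lambda+2M^2\bar e+\operatorname{osc}_S\Psi.$$
The lemma follows from $|Rf-Rg|\le|P|+e+\operatorname{osc}_S\Psi$. $\square$

**Proof of Theorem 4.4.** We identify $(\theta,t)$ with $(\theta+\pi,-t)$ and use the quotient distance between lines. Put $h=n^{-2/(2s+5)}$ and $b_0=b/L$.

**(I) The background.** Let $\varphi=K_{0,2/5}$. Let $\eta$ be the real even function with $\eta(0)=1$ whose Fourier transform is a multiple of $\kappa(2|\lambda|-3)$. The bump functions involved are of Gevrey class $2$, so
$$|\hat\varphi(\xi)|\le Ce^{-c|\xi|^{1/2}},\qquad|\eta(t)|\le Ce^{-c|t|^{1/2}}.$$

Divide $[0,\pi)\times[-\frac13,\frac13]$ into congruent cells $S$ with sides comparable to $c_1h$ and centers $(\theta_S,t_S)$. Define the ridges
$$P_S(x)=\varphi(x)\,\eta\Big(\frac{x\cdot\omega_S-t_S}h\Big).$$
At the center of $S$ we have $RP_S=R\varphi\ge c$, and $RP_S$ has Lipschitz constant $C/h$. For small $c_1$, therefore, $RP_S\ge c$ on $S$.

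At distance $d$ from the center of $S$,
$$|RP_S|\le C\exp\big(-c(d/h)^{1/2}\big).\tag{18}$$
To see this, represent the line with $|\theta-\theta_S|\le\pi/2$. The function $\hat P_S$ is a superposition, of bounded total mass, of translates of $\hat\varphi$ by $\lambda\omega_S/h$ with $1\le|\lambda|\le2$. These points are at distance at least $|\sin(\theta-\theta_S)|/h$ from $\mathbb R\omega$. If $|\theta-\theta_S|\ge d/4$, the Fourier slice theorem gives (18). Otherwise $|x\cdot\omega_S-t_S|\ge d/4$ on the part of the line in $\operatorname{supp}\varphi$, and the decay of $\eta$ gives (18).

Let $\zeta_S$ be independent and uniform on $[-1,1]$, and set
$$f_0=b_0\sum_S\zeta_SP_S.$$
There are $O(1/h)$ directions and $\eta$ is a Schwartz function. Hence, for $|\alpha|\le s$,
$$b_0^2\sum_S|\partial^\alpha P_S(x)|^2\le Cb_0^2h^{-2s-1}=CL^{-2}.$$
The derivatives of $f_0$ of order $s+1$ are bounded by a power of $n$. Hoeffding's inequality on a grid of polynomial size now shows that $\|f_0\|_{C^s}\to0$ in probability.

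**(II) Reduction to one ridge.** Let $N_S$ be the set of lines within $hL^3$ of the center of $S$. Replace $RP_S$ by $\chi_{N_S}RP_S$ in the model. By (18) and (9), this changes the laws by $O(1/n)$. We may also discard the part of $\Delta$ where $|\Delta|\le n^{-2}$, at the same cost.

Split the cells into $O(L^6)$ classes such that the sets $N_S$ are disjoint within each class. Split $\Delta$ according to the class of the cell and according to the dyadic ranges $\lambda/2<|\Delta|\le\lambda$. This gives $O(L^7)$ pieces with disjoint supports. By the triangle and Cauchy–Schwarz inequalities, it suffices to prove, for one piece $\Delta$ and arbitrary $G$, that
$$d_{TV}(\mathbb P_G,\mathbb P_{G+\Delta})^2\le C\,\frac{nL}{b_0}\,\|\Delta\|_2^2.\tag{19}$$

Reveal all $\zeta_S$ outside the class of this piece, which can only increase the distance. Condition on these variables and on the $X_i$, and subtract the known terms. The groups of observations in different sets $N_S$ are then independent. The remaining observations are independent of them and have the same law under both hypotheses.

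Fix one $S$ in the class. For $X_i\in N_S$, put $c_i=b_0RP_S(X_i)$ and $\Delta_i=\Delta(X_i)$. We must compare
$$Y_i=\zeta c_i+\xi_i\qquad\text{with}\qquad Y_i=\zeta c_i+\Delta_i+\xi_i,$$
where $\zeta$ is uniform on $[-1,1]$. Here $|c_i|\le\frac12$, and $\Delta_i\ne0$ implies $c_i\ge cb_0$.

**(III) The estimate for one ridge.** For $j=0,1$, define the possibly empty interval
$$I_j(y)=\{\zeta\in[-1,1]:|y_i-\zeta c_i-j\Delta_i|\le\tfrac12\text{ for all }i\}.$$
The two densities are $p_j(y)=\frac12|I_j(y)|$. Each constraint on $\zeta$ moves by at most $C\lambda/b_0$, so
$$|p_0-p_1|\le\gamma:=C\lambda/b_0.$$
Moreover, $(p_0-p_1)_+\le\frac12|I_0\setminus I_1|$. With $\mathbb E_0$ denoting expectation over $(\zeta,\xi)$ under the first hypothesis, we obtain
$$\int_{\{p_0>p_1\}}(\sqrt{p_0}-\sqrt{p_1})^2\le\int(p_0-p_1)_+\min\Big\{1,\frac\gamma{p_0}\Big\}\le\mathbb E_0\Big[\chi_{\{\zeta\notin I_1(Y)\}}\min\Big\{1,\frac\gamma{p_0(Y)}\Big\}\Big].\tag{20}$$

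The event $\zeta\notin I_1(Y)$ is the union of the events $A_i=\{|\xi_i-\Delta_i|>\frac12\}$, and $A_i$ has probability $|\Delta_i|$. Condition on $A_i$, and suppose that $\Delta_i<0$. Then $\xi_i\ge0$, so the $i$-th constraint in $I_0(Y)$ holds on all of $[\zeta,\zeta+1]$.

For $0<x\le1$, the $j$-th constraint, $j\neq i$, fails somewhere on $[\zeta,\zeta+x]$ with probability at most $x|c_j|$. Also $\zeta+x>1$ with probability $x/2$. If neither occurs, then $p_0(Y)\ge x/2$. Hence
$$\mathbb P\big(p_0(Y)<x/2\mid A_i\big)\le xM_i,\qquad M_i=1+\sum_{j\ne i}|c_j|.$$
This is trivially true for $x>1$ as well. When $\Delta_i>0$, the same bound follows by using $[\zeta-x,\zeta]$.

Since $\gamma\ge n^{-2}$, integration gives
$$\mathbb E_0\big[\min\{1,\gamma/p_0(Y)\}\mid A_i\big]\le\int_0^1\min\{1,2\gamma M_i/u\}\,du\le CLM_i\gamma.$$
Insert this into (20), and use $\lambda\le2|\Delta_i|$ when $\Delta_i\neq0$. The set $\{p_1>p_0\}$ is treated by exchanging the hypotheses. We conclude that
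$$\int(\sqrt{p_0}-\sqrt{p_1})^2\le\frac{CL}{b_0}\sum_iM_i\Delta_i^2.$$

The squared Hellinger distance is subadditive over independent groups and bounds $d_{TV}^2$. By (18),
$$\mathbb E(M_i\mid X_i)\le1+Cnb_0h^2\le C.$$
Summing over $S$ and averaging over the lines proves (19), and with it the theorem. $\square$

## References

[1] E. J. Candès, D. L. Donoho, Recovering edges in ill-posed inverse problems: optimality of curvelet frames, *Ann. Statist.* 30 (2002), 784–842.

[2] F. Colonna, G. Easley, K. Guo, D. Labate, Radon transform inversion using the shearlet representation, *Appl. Comput. Harmon. Anal.* 29 (2010), 232–250.

[3] D. L. Donoho, Nonlinear solution of linear inverse problems by wavelet–vaguelette decomposition, *Appl. Comput. Harmon. Anal.* 2 (1995), 101–126.

[4] A. Goldenshluger, V. Spokoiny, Recovering convex edges of an image from noisy tomographic data, *IEEE Trans. Inform. Theory* 52 (2006), 1322–1334.

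[5] R. M. Gray, T. G. Stockham, Dithered quantizers, *IEEE Trans. Inform. Theory* 39 (1993), 805–812.

[6] M. Jirak, A. Meister, M. Reiß, Adaptive function estimation in nonparametric regression with one-sided errors, *Ann. Statist.* 42 (2014), 1970–2002.

[7] A. P. Korostelev, A. B. Tsybakov, *Minimax Theory of Image Reconstruction*, Lecture Notes in Statistics 82, Springer, 1993.

[8] A. Meister, M. Reiß, Asymptotic equivalence for nonparametric regression with non-regular errors, *Probab. Theory Related Fields* 155 (2013), 201–229.

[9] F. Natterer, *The Mathematics of Computerized Tomography*, SIAM, 2001.

[10] A. M. Powell, J. T. Whitehouse, Error bounds for consistent reconstruction: random polytopes and coverage processes, *Found. Comput. Math.* 16 (2016), 395–423.

[11] S. Rangan, V. K. Goyal, Recursive consistent estimation with bounded noise, *IEEE Trans. Inform. Theory* 47 (2001), 457–464.

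[12] M. Reiß, L. Selk, Efficient estimation of functionals in nonparametric boundary models, *Bernoulli* 23 (2017), 1022–1055.

[13] G. Savaré, On the regularity of the positive part of functions, *Nonlinear Anal.* 27 (1996), 1055–1074.
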